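\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\var}{\mathop{\mathrm{Var}}\nolimits}

\newtheorem{thm}{Theorem}
\newtheorem{coroll}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title[Stability of sequential MCMC methods]{Stability of sequential Markov
Chain Monte Carlo methods under local estimates: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the limit of infinitely many particles, a sequential Markov Chain Monte
Carlo method is described by a nonlinear flow of probability measures. Eberle
and Marinelli bounded the growth of the mean square error $\varepsilon_t$ of
this flow using only Poincar\'e type inequalities on the blocks of a partition
of the state space. We give a short proof of their theorem. The quantity
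$\varepsilon_t/(1+\varepsilon_t)$ is the squared distance from the target
measure to a line, and the target and the line move according to the same
linear equation. One linear energy estimate therefore suffices. The resulting
bound is stronger than the original one and can be integrated in closed form.
\end{abstract}

\subjclass[2020]{65C05, 60J27, 47D08}
\keywords{Sequential Monte Carlo, Feynman--Kac flow, Dirichlet forms, local
Poincar\'e inequalities, $\chi^2$ divergence.}

\maketitle

Sequential Monte Carlo samplers \cite{DMDJ} follow a family of probability
measures $(\mu_t)$ by means of particles that are moved by a Markov chain and
resampled as $t$ increases. They are of particular interest for multimodal
measures, where the chain mixes within each mode but hardly ever passes from
one mode to another. As the number of particles tends to infinity, their
empirical distribution approaches a normalized Feynman--Kac flow $(\nu_t)$. If
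$\nu_0=\mu_0$ then $\nu_t=\mu_t$ at all times, and the stability problem is to
determine how fast an initial error can grow.\smallskip

The key result of Eberle and Marinelli \cite[Theorem~8]{EM} (see also
\cite{EMproc}) is a differential inequality for the $\chi^2$ divergence
$\varepsilon_t$ of $\nu_t$ from $\mu_t$ that requires no mixing between the
modes. Their proof derives in turn nonlinear evolution equations for $\nu_t$,
for its density, and for $\varepsilon_t$, related to earlier equations of
Stannat \cite{St}. The quadratic and cubic terms in the last equation are then
regrouped into three sums. Each sum has its own estimate, and one is split
further according to whether a mode gains or loses mass.\smallskip

The purpose of this note is to show that the nonlinearity can be avoided. Up to
an increasing change of variable, $\varepsilon_t$ is the distance from $\mu_t$
to the \emph{line} spanned by $\nu_t$. This line is not affected by
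normalization, so we only have to estimate one solution of the linear
Feynman--Kac equation. The proof then consists of one differentiation and one
use of the inequality $2xy\le x^2/\theta+\theta y^2$. It is given in full in
Section~\ref{sec:mainproof}, starting from the definitions.\smallskip

The linear part of the argument is close to existing work. The splitting of a
function into its block means and a remainder is taken from \cite{EM}. A
backward version of the energy identity (\ref{eq:energy}), and the estimate
(\ref{eq:form}) for a single block with the same constant, are contained in
Eberle and Marinelli's study of the linear propagators
\cite[Lemma~4 and proof of Proposition~5]{EMLp}. The local results of that
paper, and those of \cite{EMq} and \cite{Sch}, concern blocks between which the
chain cannot move. In \cite[Lemma~2.2]{EMq} the normalization is restored by an
inequality involving a supremum norm. Later work on multimodal targets, such as
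\cite{PJT}, \cite{MS} and \cite{LS}, is concerned with the errors of particle
estimators. The distance we use is also classical. It is the sine of an angle,
as in the analysis of the power method \cite{Par}, and $1/(1+\varepsilon_t)$ is
the relative effective sample size of importance sampling \cite{Liu}. Our
contribution is the observation that this distance reduces the nonlinear
theorem to a linear estimate without any loss. We are not aware of an earlier
proof along these lines.

\section{Setup}

\subsection{The nonlinear flow}

We work in the setting of \cite{EM}. Let $S$ be a finite set, $\mu$ a strictly
positive probability measure on $S$, and $H:S\to\R$. For $t\ge0$ let $\mu_t$ be
the probability measure proportional to $e^{-tH}\mu$, and let $\E_t$ be the
corresponding expectation. With a dot for the time derivative, we have
\begin{equation}\label{eq:mu}
\dot\mu_t=-H_t\,\mu_t,\qquad\mbox{where } H_t:=H-\E_t[H].
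\end{equation}
Signed measures $\eta$ are regarded as row vectors, and
$\eta(f):=\sum_x\eta(x)f(x)$.

Let $\LL_t$ be a Markov generator on $S$ that is reversible with respect to
$\mu_t$, and let $M_t\ge0$ be the intensity of the moves. Both depend
continuously on $t$. Reversibility gives $\mu_t\LL_t=0$. The Dirichlet form is
$$
\EE_t(f):=-\E_t[f\,\LL_tf]
=\frac12\sum_{x,y\in S}(f(y)-f(x))^2\,\LL_t(x,y)\,\mu_t(x).
$$

Given a probability measure $\nu$, let $\gamma_t$ be the solution with
$\gamma_0=\nu$ of the linear equation
\begin{equation}\label{eq:lin}
\dot\gamma_t=M_t\,\gamma_t\LL_t-H_t\,\gamma_t .
\end{equation}
In the notation of \cite{EM}, $\gamma_t=\nu q_{0,t}$. By the Feynman--Kac
formula it is a non-negative measure with positive mass. The nonlinear flow,
its density and its mean square error are defined by
$$
\nu_t:=\frac{\gamma_t}{\gamma_t(S)},\qquad
g_t:=\frac{\nu_t}{\mu_t},\qquad
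\varepsilon_t:=\E_t[(g_t-1)^2].
$$
All three are continuously differentiable in $t$. Note that $\mu_t$ also solves
(\ref{eq:lin}), by (\ref{eq:mu}) and $\mu_t\LL_t=0$.

\subsection{Local Poincar\'e type inequalities}

Fix $0\le\beta_0<\beta_1\le\infty$. For each $t\in(\beta_0,\beta_1)$ let
$(S_t^i)_{i\in I}$ be a partition of $S$ into non-empty blocks. It may depend
on $t$ in any way, and the chain may jump between blocks. Let $\pi=\pi_t$ send
a point to the index of its block, let $\E_t^i:=\E_t[\,\cdot\,|S_t^i]$, and at
time $t$ write
$$
\tilde f:=f-\E_t[f|\pi],\qquad h_t(i):=\E_t^i[H_t].
$$
Thus $H_t=\tilde H_t+h_t\circ\pi$. Summing (\ref{eq:mu}) over $S_t^i$ shows
that
$$
h_t(i)=-\frac{\partial}{\partial s}\log\mu_s(S_t^i)\Big|_{s=t},
$$
so $\max h_t^-:=\max_i\max(-h_t(i),0)$ is the largest rate at which a block
gains mass.

Our only assumption is that for $t\in(\beta_0,\beta_1)$ there are constants
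$\hat A_t,\hat B_t\ge0$ such that, for all $f:S\to\R$,
\begin{align}
-\E_t[\tilde H_t\tilde f^2]&\le\hat A_t\,\EE_t(f),\label{eq:A}\\
\E_t\big[\,\E_t[\tilde H_t\tilde f\,|\pi]^2\,\big]
&\le\hat B_t\,\EE_t(f).\label{eq:B}
\end{align}
These are the inequalities (25) and (26) of \cite{EM}, on which Theorem~8 of
that paper is based.

\begin{rmk}\label{rmk:blocks}
(i) In \cite{EM} the two inequalities are obtained block by block. One takes
non-negative quadratic forms $\EE_t^i$ with
$\sum_i\mu_t(S_t^i)\,\EE_t^i\le K\EE_t$ and requires
\begin{equation}\label{eq:blocks}
-\E_t^i[\tilde H_t\tilde f^2]\le A_t^i\,\EE_t^i(\tilde f),\qquad
\E_t^i[\tilde H_t\tilde f]^2\le B_t^i\,\EE_t^i(\tilde f)
\end{equation}
for all $f$ and $i$. Provided $\EE_t^i(\tilde f)=\EE_t^i(f)$, summation with
the weights $\mu_t(S_t^i)$ gives (\ref{eq:A}) and (\ref{eq:B}) with
$\hat A_t=K\max_iA_t^i$ and $\hat B_t=K\max_iB_t^i$. The proviso holds whenever
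$\EE_t^i(f)$ depends only on the values of $f$ on $S_t^i$, because the
comparison with $\EE_t$ forces constants to be null vectors of $\EE_t^i$. The
standard example, with $K=1$, is the form of the restricted chain,
\begin{equation}\label{eq:restr}
\EE_t^i(f)=\frac12\sum_{x,y\in S_t^i}(f(y)-f(x))^2\,\LL_t(x,y)\,
\mu_t(x|S_t^i).
\end{equation}

(ii) The proviso is implicit in the passage to (25) and (26) in \cite{EM}. It
cannot simply be omitted, since the theorem would then be false. To see this,
take $S=\{x,y,z\}$ with blocks $\{x,y\}$ and $\{z\}$, $H=(2,0,1)$, and
$\mu\propto e^H$. Let the chain jump between $y$ and $z$ only, and put
$\EE_t^i=\EE_t$ for both blocks. The functions $\tilde f$ form a line on which
$\EE_t$ is positive definite, so (\ref{eq:blocks}) holds with finite constants
that do not depend on $M_t$. For $\nu=\delta_x$ we have $\nu_t=\delta_x$ and
$\varepsilon_t=1/\mu_t(x)-1$. At $t=1$ the measure $\mu_t$ is uniform,
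$h_t=0$, and $\frac{d}{dt}\log\varepsilon_t=3/2$ however large $M_t$ is. The
bounds in (\ref{eq:EM}) below would tend to zero as $M_t\to\infty$.
\end{rmk}

\section{Main results}

\subsection{Growth of the error under local estimates}

We measure the error by
$$
D_t:=\frac{\varepsilon_t}{1+\varepsilon_t}.
$$

\begin{thm}\label{thm:main}
Suppose that (\ref{eq:A}), (\ref{eq:B}) and $M_t>\hat A_t/2$ hold for all
$t\in(\beta_0,\beta_1)$, and put
$$
\theta_t:=\frac{\hat B_t}{2M_t-\hat A_t},\qquad
\lambda_t:=\theta_t+\max h_t^- .
$$
Then, for every initial distribution $\nu$ and all $t\in(\beta_0,\beta_1)$,
\begin{equation}\label{eq:main}
\dot D_t\le\lambda_t\,D_t .
\end{equation}
In particular, whenever $\varepsilon_t>0$,
\begin{equation}\label{eq:EM}
\frac{d}{dt}\log\varepsilon_t\le(1+\varepsilon_t)\,\lambda_t
\le\frac{\hat B_t}{M_t-\hat A_t/2}\,(1+\varepsilon_t)
+(1+\sqrt{\varepsilon_t})^2\max h_t^- .
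\end{equation}
\end{thm}

The inequality between the first and the last member of (\ref{eq:EM}) is
Theorem~8 of \cite{EM}.

\begin{rmk}
(i) The middle member of (\ref{eq:EM}) improves on the last in two ways. The
coefficient of $\hat B_t$ is halved, which could also be achieved by optimizing
the final step of the original proof. Moreover $(1+\sqrt{\varepsilon_t})^2$ is
replaced by $1+\varepsilon_t$, and this is what makes (\ref{eq:main}) linear.

(ii) The term $\max h_t^-$ in $\lambda_t$ cannot be reduced. Take a fixed
partition with at least two blocks, suppose that the chain never enters or
leaves the block $S^j$, and let $\nu=\mu(\,\cdot\,|S\setminus S^j)$. The
restriction of $\mu_t$ to $S\setminus S^j$ solves (\ref{eq:lin}), so
$\nu_t=\mu_t(\,\cdot\,|S\setminus S^j)$ and $D_t=\mu_t(S^j)$. As long as $S^j$
is the fastest growing block, $\dot D_t=(\max h_t^-)\,D_t$ for every choice of
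$M_t$.
\end{rmk}

Integration of (\ref{eq:main}) gives explicit bounds.

\begin{coroll}\label{cor:int}
In the situation of Theorem~\ref{thm:main}, let $\beta\in(\beta_0,\beta_1]$ be
finite, suppose that $\lambda$ is integrable on $(\beta_0,\beta)$, and set
$R:=\exp\int_{\beta_0}^\beta\lambda_t\,dt$. Then
\begin{equation}\label{eq:closed}
\varepsilon_\beta\le
\frac{R\,\varepsilon_{\beta_0}}{1-(R-1)\,\varepsilon_{\beta_0}}
\qquad\mbox{if }(R-1)\,\varepsilon_{\beta_0}<1,
\end{equation}
and, without any restriction on $\varepsilon_{\beta_0}$,
\begin{equation}\label{eq:delta}
\min(\varepsilon_\beta,\delta)\le R^{1+\delta}\,\varepsilon_{\beta_0}
\qquad\mbox{for all }\delta>0.
\end{equation}
\end{coroll}

If $M_t\ge\hat A_t/2+\alpha_t\hat B_t$ with $\alpha_t>0$, then
$\theta_t\le1/(2\alpha_t)$. Hence (\ref{eq:delta}) contains
\cite[Corollary~10]{EM}.

\subsection{Example: The mean field Ising model}

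Let $N$ be odd, let $\mu$ be uniform on $S=\{-1,1\}^N$, and let
$H(\sigma)=-\frac1{2N}(\sum_k\sigma_k)^2$. Take for $\LL_t$ the single spin
flip Metropolis generator, and divide $S$ into the blocks $S^+$ and $S^-$
according to the sign of $\sum_k\sigma_k$. Let $C$ be a positive constant such
that the forms (\ref{eq:restr}) satisfy
\begin{equation}\label{eq:gap}
\var_t^\pm(f)\le C\,\EE_t^\pm(f)\qquad\mbox{for all $f$ and all $t\ge0$},
\end{equation}
where $\var_t^\pm$ is the variance under $\mu_t(\,\cdot\,|S^\pm)$.

\begin{coroll}\label{cor:ising}
Let $\beta>0$. If $\varepsilon_0\le1$ and
$M_t\ge\frac14CN+\frac18\beta CN^2$ on $(0,\beta)$, then
$\varepsilon_t\le2\varepsilon_0$ for all $t\in[0,\beta]$.
\end{coroll}

By a result of Schweizer quoted in \cite[Section~2.5]{EM}, which we do not
reprove, (\ref{eq:gap}) holds with $C=9N^2$. For this value the corollary is
\cite[Theorem~14]{EM} with the constant $2$ in place of $e^2$.

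\subsection{Extensions}

The proof of Theorem~\ref{thm:main} uses the form of $\mu_t$ only through
$\dot\mu_t=-H_t\mu_t$, and reversibility only through $\mu_t\LL_t=0$. The
theorem and Corollary~\ref{cor:int} therefore hold for any continuously
differentiable family of strictly positive probability measures, with
$H_t:=-\frac{\partial}{\partial t}\log\mu_t$. This covers the extension in
\cite[Section~2.6]{EM}. They also hold for non-reversible generators $\LL_t$
that leave $\mu_t$ invariant.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

Since $\E_s[g_s]=1$ and $\E_s[g_s^2]=1+\varepsilon_s$, we have for all $s\ge0$
and $c\in\R$
\begin{equation}\label{eq:dist}
\E_s[(1-c\,g_s)^2]=1-2c+c^2(1+\varepsilon_s)\ \ge\ D_s,
\end{equation}
with equality for $c=1/(1+\varepsilon_s)$.

Fix $t\in(\beta_0,\beta_1)$. For any constant $a$, the signed measure
$\eta_s:=\mu_s-a\gamma_s$ solves the linear equation (\ref{eq:lin}), and its
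density is $w_s:=\eta_s/\mu_s=1-a\gamma_s(S)\,g_s$. By (\ref{eq:dist}),
$$
\sum_{x\in S}\frac{\eta_s(x)^2}{\mu_s(x)}=\E_s[w_s^2]\ \ge\ D_s
\qquad\mbox{for all }s\ge0,
$$
and we can choose $a$ so that equality holds at $s=t$. The difference of the
two sides then has a minimum at $t>0$, so their derivatives at $t$ agree. With
$w:=w_t$, equations (\ref{eq:lin}) and (\ref{eq:mu}) give
\begin{equation}\label{eq:energy}
\begin{split}
\dot D_t=2\dot\eta_t(w)-\dot\mu_t(w^2)
&=2\,\E_t[w\,(M_t\LL_tw-H_tw)]+\E_t[H_tw^2]\\
&=-2M_t\,\EE_t(w)-\E_t[H_tw^2].
\end{split}
\end{equation}

Put $b:=\E_t[\tilde H_t\tilde w\,|\pi]$. Expanding
$w^2=(\tilde w+\E_t[w|\pi])^2$ and using $\E_t[\tilde H_t|\pi]=0$, we get
$\E_t[\tilde H_tw^2]=\E_t[\tilde H_t\tilde w^2]+2\,\E_t[bw]$. Hence
(\ref{eq:A}), (\ref{eq:B}) and $-2bw\le b^2/\theta_t+\theta_tw^2$ yield
\begin{equation}\label{eq:form}
\begin{split}
-\E_t[H_tw^2]
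&=-\E_t[\tilde H_t\tilde w^2]-2\,\E_t[bw]-\E_t[(h_t\circ\pi)\,w^2]\\
&\le(\hat A_t+\hat B_t/\theta_t)\,\EE_t(w)
 +(\theta_t+\max h_t^-)\,\E_t[w^2]\\
&=2M_t\,\EE_t(w)+\lambda_tD_t .
\end{split}
\end{equation}
(If $\hat B_t=0$, then $b=0$ and the final bound follows from (\ref{eq:A})
alone.) Inserting (\ref{eq:form}) into (\ref{eq:energy}) proves
(\ref{eq:main}). Finally, (\ref{eq:EM}) follows because
$\frac{d}{dt}\log\varepsilon_t=(1+\varepsilon_t)\,\dot D_t/D_t$.
\hfill$\square$

\subsection{Proof of Corollary \ref{cor:int}}

Gronwall's lemma and (\ref{eq:main}) give $D_\beta\le R\,D_{\beta_0}$. Solving
for $\varepsilon_\beta=D_\beta/(1-D_\beta)$ yields (\ref{eq:closed}). In
particular, $\varepsilon_\beta=0$ if $\varepsilon_{\beta_0}=0$. Since also
$R\ge1$, it suffices to prove (\ref{eq:delta}) when
$0<\varepsilon_{\beta_0}<m:=\min(\varepsilon_\beta,\delta)$. In that case
$$
\log\frac{m}{\varepsilon_{\beta_0}}
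\le(1+\delta)\int_{\varepsilon_{\beta_0}}^{m}\frac{dx}{x(1+x)}
\le(1+\delta)\log\frac{D_\beta}{D_{\beta_0}}
\le(1+\delta)\log R,
$$
as required.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:ising}}

The symmetry $\sigma\mapsto-\sigma$ gives $h_t=0$. As $H$ takes its values in
$[-N/2,0]$, we have $|\tilde H_t|\le N/2$ and $\var_t^\pm(H)\le N^2/16$. By
(\ref{eq:gap}) and the Cauchy--Schwarz inequality, (\ref{eq:blocks}) holds with
$A_t^\pm=CN/2$ and $B_t^\pm=CN^2/16$. By Remark~\ref{rmk:blocks}\,(i), these
values also serve as $\hat A_t$ and $\hat B_t$. The assumption on $M_t$ now
gives $\lambda_t\le1/(4\beta)$. Thus Corollary~\ref{cor:int} applies on every
interval $(0,t)$ with $0<t\le\beta$, with $R\le e^{1/4}<4/3$. For
$\varepsilon_0\le1$, (\ref{eq:closed}) yields
$\varepsilon_t\le\frac43\varepsilon_0/(1-\frac13)=2\varepsilon_0$.
\hfill$\square$

\end{document}
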